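# Waiting Times and Joint Distributions from Current Status Data on a Markov Counting Process.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a counting process with $k\ge2$ jumps is inspected once per subject. The data identify only the marginal distributions of the jump times, but under a Markov assumption these determine the whole law. We find how accurately that law can be estimated. We assume bounded, $\alpha$-Hölder marginal densities, a lower bound on the probabilities of the intermediate states, and a monitoring density bounded above and below.

For $\alpha<1/4$, the expectation of a smooth function of the jump times is uniformly $\sqrt n$-estimable if and only if the function is additive, that is, if and only if it was identified without the Markov assumption. Every other such parameter has minimax rate $n^{-(2+4\alpha)/(5+4\alpha)}$, which is $n^{-2/5}$ for densities that are merely bounded. When all events fall in the monitoring window, the same rate holds for a waiting time distribution at a point. On compact subintervals we find the exact rate in supremum norm, and show that no sequential choice of monitoring times improves its exponent. For $\alpha>1/4$ we construct efficient estimators of all these parameters. We also classify the rates when the final event is observed subject to right censoring.

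*Some key words:* Current status data, Efficient estimator, Markov process, Minimax rate, Sequential design, Survival-sacrifice experiment, Waiting time.

## 1 Introduction.

This paper asks what can be learned about the dependence between successive event times when each subject is examined only once. We describe two data structures and then summarize the results.

### 1.1 Current status data on a Markov counting process.

Let $N(t)=\sum_{j=1}^kI(T_j\le t)$, with $T_1<\dots<T_k$. For each of $n$ independent subjects one records $(C,N(C))$, where $C$ is independent of $N$. The law of these data involves only the marginal distributions $F_j$ of the $T_j$. Van der Laan and Jewell (2003) proved, under conditions on supports and densities, that the tangent space is saturated. All regular asymptotically linear estimators are then efficient, including the isotonic estimators of smooth functionals of one $F_j$ (Groeneboom and Wellner, 1992). Their theorem does not say which parameters admit such estimators.

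Many questions concern two events, such as the interval between births or the time from tumor onset to metastasis. The marginals determine the mean of $T_{j+1}-T_j$, but not its variance or its distribution. The usual remedy is to assume that $N$ is Markov (Keiding, 1991; Datta and Sundaram, 2006). In the setting below, this places no restriction on the data and identifies the whole law.

Datta, Lan and Sundaram (2009) proposed estimators of waiting time distributions on this basis. Recent work on related estimators notes the difficulty of an asymptotic analysis and uses the bootstrap (Anyaso-Samuel and Datta, 2024). We know of no earlier optimal rate or efficient estimator for these waiting time distributions.

### 1.2 A right-censored final event.

In the second data structure $T_k$ is a death time, and one records $(T_k\wedge C,N(T_k\wedge C))$. For $k=2$ this is the survival-sacrifice experiment (van der Laan, Jewell and Peterson, 1997). Again only the marginals enter the likelihood. We ask which features of the Markov law become easier to estimate because deaths are timed exactly.

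### 1.3 Organization and overview of results.

All results assume the bounds (1) below and a monitoring density bounded above and below, except that one lower bound allows arbitrary designs. Put
$$\rho=\frac{2+4\alpha}{5+4\alpha},$$
where $\alpha$ is the Hölder exponent of the marginal densities.

Section 2 treats the first data structure. Theorem 2.1 classifies the parameters $E\varphi(T_1,\dots,T_k)$ with $\varphi$ smooth. For $\alpha<1/4$, additive $\varphi$ can be estimated at rate $n^{-1/2}$, and all others have minimax rate $n^{-\rho}$ in every neighborhood of the model. Thus the Markov assumption supplies no new $\sqrt n$-estimable parameter of this form, although all of them have finite information bounds. For $\alpha>1/4$ those bounds are attained.

Theorem 2.2 gives the corresponding results for waiting time distributions when all events occur in the monitoring window. For bounded densities the pointwise rate is $n^{-2/5}$, which is faster than the rate $n^{-1/3}$ for the marginals themselves. The rate in supremum norm on compact subintervals is $n^{-2/5}(\log n)^{1/5}$, and sequential monitoring can remove at most the logarithm.

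Section 3 shows that observing deaths restores the rate $n^{-1/2}$ for the dependence between the last two events, and for no other dependence.

Several ideas are borrowed.

- Second-order corrections, lower bounds from random signs, and a threshold at $1/4$ are familiar for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins, Li, Tchetgen and van der Vaart, 2008).
- Ritov and Bickel (1990) showed that finite information bounds can be unattainable.
- Our expansion is a form of the Duhamel equation (Gill and Johansen, 1990). Its quadratic term is an area term of the kind central to Lyons (1998).
- The sequential lower bound is a noisy analogue of the pair-counting argument for hidden shifts (Simon, 1997).

## 2 Current status data on a Markov counting process.

We first study the parameters as functions of the marginals.

### 2.1 The Markov law with given marginals.

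Monitoring takes place in $[0,1]$. Write $F_0=1$, $F_{k+1}=0$, $p_j=F_j-F_{j+1}$ and $d(t)=t(1-t)$. Fix $\alpha\in[0,1/2]$, $L\ge2$ and $0<c<1/k$. Let $\mathcal F$ consist of all vectors $F=(F_1,\dots,F_k)$ of absolutely continuous maps $[0,1]\to[0,1]$, with derivatives $f_j$, such that
$$0\le f_j\le L,\quad |f_j(s)-f_j(t)|\le L|s-t|^\alpha\quad(1\le j\le k),\qquad p_j\ge c\,d\quad(1\le j<k).\tag{1}$$
For $\alpha=0$ the Hölder condition is vacuous. Smoother densities are covered by $\alpha=1/2$. Events may occur outside the window. Let $\mathcal F_0$ be the subclass in which they do not, so that $F_j(0)=0$ and $F_j(1)=1$.

Both classes are convex and compact in supremum norm. A *ball* is a nonempty open ball of the class in that norm. Call $F$ *inner* if the $f_j$ are bounded away from zero and (1) holds with a smaller $L$ and a larger $c$. An example is $F_j(t)=t+(k+1-2j)d(t)/(2k)$. By convexity, every ball contains an inner point.

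If $N$ is Markov with transition intensities, the intensity of $j-1\to j$ must be $f_j/p_{j-1}$. Conversely, for $F\in\mathcal F$ the $p_j$ solve the forward equations with these intensities. So each $F$ determines a Markov law on the window. For $F\in\mathcal F_0$ this is the product-form law studied by Butucea, Delmas, Dutfoy and Fischer (2018). We consider two kinds of parameter.

**Smooth parameters.** For $\varphi\in C^\infty([0,1]^k)$ and $F\in\mathcal F$, let
$$\theta_\varphi(F)=E_F\varphi(T_1,\dots,T_k).$$
Here and in the conditional laws below, each $T_j$ is truncated to $[0,1]$. Say that $\varphi$ *splits at* $j$ if $\partial_i\partial_l\varphi=0$ on $\{t_1\le\dots\le t_k\}$ whenever $i\le j<l$. It splits at every $j$ exactly when it is *additive*, that is, of the form $\sum\varphi_j(t_j)$ on that set.

For $t\in(0,1)$ define the following laws.

- $\mu_j$ is the law of $(T_1,\dots,T_j)$ given $N(t)=j$.
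- $\mu_j^+$ is the law of $(T_1,\dots,T_{j-1},t)$ given $N(t)=j-1$.
- $\nu_j$ is the law of $(T_{j+1},\dots,T_k)$ given $N(t)=j$.
- $\nu_j^+$ is the law of $(t,T_{j+2},\dots,T_k)$ given $N(t)=j+1$.

Thus $\mu_1^+$ and $\nu_{k-1}^+$ are point masses at $t$, and $\nu_k$ is trivial. Put
$$m_j(t)=(\mu_j^+\otimes\nu_j)(\partial_j\varphi),\qquad
\kappa_j(t)=\frac{\{(\mu_j^+-\mu_j)\otimes(\nu_j^+-\nu_j)\}(\varphi)}{p_j(t)}\quad(1\le j<k),$$
with $\kappa_0=\kappa_k=0$. Define
$$w_j=-m_j+\kappa_jf_{j+1}-\kappa_{j-1}f_{j-1},\qquad Q_F(h)=-\sum_{j=1}^{k-1}\int\kappa_jh_j'h_{j+1}.$$

**Waiting times.** For $F\in\mathcal F_0$, $1\le j<k$ and $0<x<1$, let
$$H_j(x)=P_F(T_{j+1}-T_j>x).$$
For $0<s\le t<1$ put
$$M(s,t)=\exp\Big(-\int_s^t f_{j+1}/p_j\Big),\qquad K(s,t)=M(s,t)/p_j(t).$$
Both are taken to be zero if an argument is outside $(0,1)$. Then $H_j(x)=\int M(s,s+x)\,dF_j(s)$. For this parameter define
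$$\kappa(t)=\frac1{p_j(t)}\Big\{\frac1{p_j(t)}\int_{t-x}^tM(s,s+x)\,dF_j(s)-M(t,t+x)\Big\},$$
$$w_j(t)=K(t,t+x)f_{j+1}(t+x)+\kappa(t)f_{j+1}(t),$$
$$w_{j+1}(t)=-K(t-x,t)f_j(t-x)-\kappa(t)f_j(t),$$
$$Q_F(h)=-\int\kappa h_j'h_{j+1}-\int K(t,t+x)h_j'(t)h_{j+1}(t+x)\,dt.$$
The other $w_i$ are zero.

For both kinds of parameter, $-Q_F(h)$ is a finite sum of terms
$$\int_0^{1-y}\beta(t)h_i'(t)h_{i+1}(t+y)\,dt,\qquad y\in\{0,x\}.\tag{2}$$
Constants implied by $\lesssim$ may depend on $k,c,L$, and on $\varphi$ or a compact subinterval of $(0,1)$ containing $x$.

**Lemma 2.1** *Let $\theta=\theta_\varphi$ and $F,\tilde F\in\mathcal F$, or let $\theta=H_j(x)$ and $F,\tilde F\in\mathcal F_0$. Suppose that $h=\tilde F-F$ satisfies $\|h\|_\infty\le\delta\le1/4$, and put $\ell=\log(1/\delta)$. Then*
$$\Big|\theta(\tilde F)-\theta(F)-\sum_i\int w_ih_i-Q_F(h)\Big|\lesssim\delta^2\ell^k.\tag{3}$$
*Moreover, with a tilde denoting evaluation at $\tilde F$,*
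$$|w_i|+|\beta|\lesssim1,\qquad|\beta'(t)|\lesssim\frac1{t(1-y-t)},\qquad\|\tilde w_i-w_i\|_1\lesssim\delta\ell^k+\|h'\|_\infty.\tag{4}$$

**Proof of lemma 2.1.** We use repeatedly that $\int_0^1\min(1,\delta/d)\lesssim\delta\ell$.

**An exact identity.** A smooth $\varphi$ has a smooth periodic extension, whose Fourier coefficients decrease faster than any power. All quantities above are linear in $\varphi$. It therefore suffices to treat $\varphi=\prod\varphi_j(t_j)$ with $|\varphi_j|\le1$, provided the constants grow polynomially in $\max\|\varphi_j'\|_\infty$. This is the case in every bound below.

Put $a_0=b_k=1$ and
$$a_j=\mu_j\Big(\prod_{i\le j}\varphi_i\Big),\quad b_j=\nu_j\Big(\prod_{i>j}\varphi_i\Big),\quad\Gamma_j(t)=E\Big[\prod_{i\le j}\varphi_i(T_i);N(t)=j\Big].$$
Let $u_j=\varphi_ja_{j-1}$, $U_j=u_j-a_j$ and $V_j=\varphi_{j+1}b_{j+1}-b_j$. Then $m_j=\varphi_j'a_{j-1}b_j$ and $\kappa_j=U_jV_j/p_j$. Terms containing $f_{k+1}$ or $h_{k+1}$ are omitted throughout. The forward and backward equations give
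$$\Gamma_j'=f_ju_j-f_{j+1}a_j,\qquad p_ja_j'=f_jU_j,\qquad p_jb_j'=-f_{j+1}V_j,\tag{5}$$
the last two for $1\le j<k$.

Past times lie in $[0,t]$ and future times in $[t,1]$. Hence
$$|U_j|\lesssim t,\qquad|V_j|\lesssim1-t,\qquad|a_j'|\lesssim\frac1{1-t},\qquad|b_j'|\lesssim\frac1t.\tag{6}$$
In particular $|U_jV_j|\lesssim d$ and $|(U_jV_j)'|\lesssim1$. This gives the first two bounds of (4).

Let $e_j=\tilde a_j-a_j$ and
$$z_j=\tilde\Gamma_j-\Gamma_j-h_j\tilde u_j+h_{j+1}\tilde a_j,\qquad1\le j\le k.$$
For $j<k$ we have $z_j=p_je_j-h_j\tilde U_j$. By (5),
$$z_j'=f_j\varphi_je_{j-1}-f_{j+1}e_j-h_j\tilde u_j'+h_{j+1}\tilde a_j'.\tag{7}$$

Consider $\sum_jz_jb_j$. It tends to zero as $t\downarrow0$. As $t\uparrow1$ we have $b_j\to\prod_{i>j}\varphi_i(1)$, and the terms containing $h$ telescope to $-h_1(1)\prod_i\varphi_i(1)$. Since $\tilde\Gamma_0-\Gamma_0=-h_1$, the limit of the sum is $\theta(\tilde F)-\theta(F)$.

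Differentiate the sum using (5) and (7). The terms containing $e$ add up to
$$\sum_j(f_j\varphi_je_{j-1}b_j-f_{j+1}\varphi_{j+1}e_jb_{j+1})=0.$$
With $W_j=\tilde U_jV_j$, the remaining terms give
$$\theta(\tilde F)-\theta(F)=-\sum_{j=1}^k\int h_j\varphi_j'\tilde a_{j-1}b_j+\sum_{j=1}^{k-1}\int W_j\Big(\frac{h_jf_{j+1}}{p_j}-\frac{h_{j+1}\tilde f_j}{\tilde p_j}\Big).\tag{8}$$

**Stability.** We show by induction that
$$(1-t)|e_j(t)|\lesssim\delta\ell^j,\qquad0\le j<k.\tag{9}$$
We have $e_0=0$. Substitute $e_j=(z_j+h_j\tilde U_j)/p_j$ in (7). By (6) and the induction hypothesis,
$$|z_j'+(f_{j+1}/p_j)z_j|\lesssim\delta\ell^{j-1}/(1-t).$$
Since $f_{j+1}/p_j\ge0$ and $z_j(0+)=0$, we get $|z_j(t)|\lesssim\delta\ell^jt$ for $t\le1-\delta$. This proves (9) for such $t$. For larger $t$ it follows from $|e_j|\le2$.

By (6) and (9), $|W_j|\lesssim d$ and $|W_j-U_jV_j|\lesssim\delta\ell^{k-1}$. Hence $W_j/p_j$ and $W_j/\tilde p_j$ differ from $\kappa_j$ by $O(\delta\ell^k)$ in $L^1$. Likewise $\|\varphi_j'\tilde a_{j-1}b_j-m_j\|_1\lesssim\delta\ell^k$. Writing $\tilde f_j=f_j+h_j'$ in (8) proves (3).

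The model is invariant under reversal of time and of the order of the states. Thus (9) also gives $t|\tilde b_j-b_j|\lesssim\delta\ell^{k-j}$. The last bound of (4) follows.

**Waiting times.** Only $F_j$ and $F_{j+1}$ matter, so take $k=2$ and write $p=p_1$. The law $\mu_1$ has distribution function
$$M^*(s,t)=\exp\Big(-\int_s^tf_1/p\Big)=p(s)K(s,t)$$
and density $K(s,t)f_1(s)$. The law $\nu_1$ has density $K(t,u)f_2(u)$. For $s\le u\le t$,
$$K(s,t)=M(s,u)M^*(u,t)/p(u)\le1/p(u).\tag{10}$$
In particular $K(t,t+x)\lesssim1$. Integrating $\int_s^th_i'/\tilde p$ by parts gives
$$|\log(\tilde M^*/M^*)|(s,t)+|\log(\tilde K/K)|(s,t)\lesssim\delta/d(s)+\delta/d(t).\tag{11}$$

Extend (8) by linearity to smooth functions of $t_2-t_1$ whose derivative has compact support in $(0,1)$. This gives, for almost every $x$,
$$\begin{aligned}\tilde H_1(x)-H_1(x)={}&\int\{K(t,t+x)h_1(t)f_2(t+x)-\tilde K(t,t+x)h_2(t+x)\tilde f_1(t)\}\,dt\\&+\int W\,(h_1f_2/p-h_2\tilde f_1/\tilde p),\end{aligned}\tag{12}$$
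where
$$W(t)=\int\{\zeta(s)-\zeta(t)\}\,d\tilde\mu_1(s),\qquad\zeta(s)=M(t,s+x)I(s\ge t-x).$$
Replacing $\tilde\mu_1$ by $\mu_1$ turns $W$ into $p\kappa$. We claim that
$$|W|\lesssim d,\qquad|W-p\kappa|\lesssim\delta\ell.\tag{13}$$

Suppose first that $t<x/2$. By (10) with $u=x/2$, we have $|\zeta'|\lesssim1$ on $[0,t]$. So $|W|\lesssim t$, and
$$|W-p\kappa|\lesssim\int_0^t|\tilde M^*-M^*|(s,t)\,ds\lesssim\delta\ell.$$

Suppose next that $t\ge x/2$. Within $[0,t]$, the function $\zeta$ is supported on $D=[(t-x)_+,\,t\wedge(1-x)]$, which has length at most $1-t$. On $D$, both $K(\cdot,t)$ and $\tilde K(\cdot,t)$ are bounded, by (10) with $u=t\wedge(1-x/2)$. Also $\zeta(t)=0$ for $t\ge1-x$. Hence $|W|\lesssim1-t$. Further,
$$W-p\kappa=\int_D\zeta(\tilde K-K)\tilde f_1\,ds+\int_D\zeta Kh_1'\,ds.$$
The first integral is $O(\delta\ell)$ by (11). The second is $O(\delta)$ by partial integration, because $\zeta$ and $K(\cdot,t)$ are bounded and monotone on $D$. This proves (13).

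Both sides of (12) are continuous in $x$, by dominated convergence and continuity of translation in $L^1$. So (12) holds for every $x$. Now (3) follows from (10)–(13) as before, and time reversal gives the last bound of (4). The other bounds follow from (10), (13) and the identities
$$(p\kappa)'(t)=K(t,t+x)f_2(t+x)-K(t-x,t)f_1(t-x)-\kappa(t)p'(t),$$
$$\frac{d}{dt}\log K(t,t+x)=\frac{f_2(t)}{p(t)}-\frac{f_1(t+x)}{p(t+x)}.\qquad\square$$

The next lemma determines when the quadratic term is absent.

**Lemma 2.2** *If $\varphi$ splits at $j$, then $\kappa_j\equiv0$ for every $F\in\mathcal F$. Otherwise every ball of $\mathcal F$ contains an inner $F$ with $\kappa_j\not\equiv0$.*

**Proof of lemma 2.2.** Fix $t$. Write $\mathbf s$ for $j$ ordered times in $[0,t]$ and $\mathbf u$ for $k-j$ ordered times in $[t,1]$. If $\varphi$ splits at $j$, then $\varphi(\mathbf s,\mathbf u)$ is a function of $\mathbf s$ plus a function of $\mathbf u$. Hence $\kappa_j(t)=0$.

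For the converse, choose an inner $F$ in the ball with $p_0,\dots,p_k$ positive on all of $[0,1]$. Such an $F$ is obtained by mixing an inner point with a little of the constant vector $(1-i/(k+1))_i$.

Reweight its law by $\prod v_i(T_i)$, where the $v_i$ are smooth and close to $1$ in $C^1$. The weight factors into a past and a future part, so the new law is Markov. Its marginal densities and state probabilities are $f_iv_ia_{i-1}b_i$ and $p_ia_ib_i$, divided by the normalizing constant. Here $a_i,b_i$ are computed with $\varphi_i=v_i$. By (5) they are close to $1$ in Lipschitz norm. So the new marginals $F^v$ are inner and lie in the ball.

Suppose that $\kappa_j(t;F^v)=0$ for all such $v$ and all $t$. Fix $t$ and $v_{j+1},\dots,v_k$, and put
$$\chi(\mathbf s)=(\nu_j^{+,v}-\nu_j^v)\{\varphi(\mathbf s,\cdot)\}.$$
Then $\mu_j^v(\chi)=\mu_j^{+,v}(\chi)$. The right side, say $\bar\chi$, does not involve $v_j$. Therefore
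$$\int(\chi-\bar\chi)\prod_{i\le j}v_i\,d\mu_j=0$$
for all $v_j$ near $1$, and by linearity for all smooth $v_j$.

Let $v_j$ decrease to the indicator of $\{0\}$. Since $p_j(0)>0$, the law $\mu_j$ has an atom at $\mathbf 0$, and we obtain $\bar\chi=\chi(\mathbf0)$. The display is now linear in each of $v_1,\dots,v_j$, so it holds for all smooth choices. Thus $\chi$ is constant on the support of $\mu_j$, which contains every $\mathbf s$.

Consequently $\varphi(\mathbf s,\cdot)-\varphi(\mathbf0,\cdot)$ has the same integral under $\nu_j^{+,v}$ and $\nu_j^v$ for all $v$ near $1$. Repeat the argument, using the atom of $\nu_j$ at $(1,\dots,1)$. It shows that this function is constant in $\mathbf u$. As $t$ is arbitrary, $\varphi$ splits at $j$. $\square$

### 2.2 Rates of convergence and efficiency.

Assume that $C$ has an unknown distribution $G$ on $[0,1]$, with density $c\le g\le L$. No smoothness of $g$ is required.

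A parameter is *estimable at rate* $r_n$ on a set $\mathcal B$ if some estimator has error $O_P(r_n)$, uniformly in $F\in\mathcal B$ and $G$. Its *minimax rate* is $r_n$ if, in addition, there is $c'>0$ such that
$$\inf_{\hat\theta}\sup_{F\in\mathcal B}P_{F,G}(|\hat\theta-\theta(F)|\ge c'r_n)\ge1/4\tag{14}$$
for every $G$ and all large $n$. Define
$$IC=\sum_{i=1}^k\frac{w_i(C)}{g(C)}\{I(N(C)\ge i)-F_i(C)\}.\tag{15}$$

**Theorem 2.1** *Let $\varphi\in C^\infty([0,1]^k)$.*

*(a) If $\varphi$ is additive, then $\theta_\varphi$ is estimable at rate $n^{-1/2}$ on $\mathcal F$.*

*(b) If $\varphi$ is not additive and $\alpha\le1/4$, then the minimax rate of $\theta_\varphi$ is $n^{-\rho}$ on every ball of $\mathcal F$, including $\mathcal F$ itself.*

*(c) If $\alpha>1/4$, there is an estimator of $\theta_\varphi$ that is asymptotically linear with influence curve (15) at every $F\in\mathcal F$. It is efficient at every inner $F$.*

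The additive $\varphi$ are exactly those whose expectation is identified without the Markov assumption. Indeed, suppose that $\partial_i\partial_l\varphi\ne0$ at an interior point of the ordered simplex, with $i\ne l$. Add a small multiple of $\partial_i\partial_l\chi$ to the joint density at an inner $F$, where $\chi\ge0$ is a smooth bump near that point. This changes $E\varphi$ and preserves all marginals.

**Theorem 2.2** *Let $1\le j<k$ and $0<x_0<x_1<1$, and let $\mathcal B$ be a ball of $\mathcal F_0$.*

*(a) If $\alpha\le1/4$, the minimax rate of $H_j(x)$ on $\mathcal B$ is $n^{-\rho}$ for each $x\in(0,1)$.*

*(b) If $\alpha<1/4$, the minimax rate of $H_j$ on $\mathcal B$, in supremum norm over $[x_0,x_1]$, is $(\sqrt{\log n}/n)^\rho$.*

*(c) Let $\alpha\le1/4$, and allow each monitoring time to be chosen from the earlier observations and independent randomization. There is $c'>0$ with the following property. For all large $n$ and every such design, (14) holds with $r_n=n^{-\rho}$ and $\theta=H_j(x)$ for some $x\in[x_0,x_1]$.*

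*(d) If $\alpha>1/4$, there is an estimator $\hat H_j$ that, at every $F\in\mathcal F_0$ and $x\in[x_0,x_1]$, is asymptotically linear with influence curve (15). It is efficient at inner $F$. The process $\sqrt n(\hat H_j-H_j)$ converges weakly in $C[x_0,x_1]$ to the corresponding centered Gaussian process.*

For a given estimator, the failure of the parametric rate is typical in the sense of category.

**Corollary 2.1** *Let $\alpha<1/4$, and let $\theta$ be as in theorem 2.1(b) or theorem 2.2(a). Fix $G$ and any sequence of estimators. The $F$ at which its error is $O_P(n^{-1/2})$ form a meagre subset of $\mathcal F$, respectively $\mathcal F_0$.*

#### 2.2.1 Heuristic explanation of the rate.

Move a little probability from state $j-1$ to $j$, and a little from $j$ to $j+1$. The resulting state probabilities do not depend on the order of these moves. The Markov law does, since in one order a subject can take part in both. The function $\kappa_j$ measures the difference. For $k=2$ and $\varphi=(t_2-t_1)^2$,
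$$\kappa_1(t)=2E(t-T_1\mid N(t)=1)\,E(T_2-t\mid N(t)=1)/p_1(t).$$

Let two marginals oscillate out of phase, with wavelength $\lambda$ and amplitude $\lambda^{1+\alpha}$. The parameter then moves by about $\lambda^{1+2\alpha}$. Oscillations with random signs cannot be detected when $n^2\lambda^{5+4\alpha}$ is small. This suggests the exponent $\rho$.

### 2.3 Proof of theorems 2.1 and 2.2.

**A raw estimator.** Take a subsample of size $n'\ge n/(2\log n)$. Divide $[0,1]$ into $\lceil n^{3/5}\rceil$ equal bins. On each bin let $X_i$ be the average of $I(N(C)\ge i)$ over the subjects monitored there, or zero if there are none. Write
$$Z_i=X_i-F_i=r_i+\xi_i,$$
where $r_i$ is the conditional mean given the monitoring times.

By Chernoff's bound, with probability tending to one every bin contains at least half its expected count. On that event $\|r_i\|_\infty\lesssim n^{-3/5}$. Together with Hoeffding's lemma this gives the following property.

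**(R)** We have $\|r_i\|_2=O_P(n'^{-1/2})$. Conditionally, on an event of probability tending to one, each $\int u\xi_i$ is centered and sub-Gaussian with variance factor $\lesssim\|u\|_2^2/n'$.

For $u$ independent of $X$, (R) implies
$$\int uZ_i=O_P(n'^{-1/2})\|u\|_2.\tag{16}$$
Taking a maximum over $O(n)$ such functions costs a factor $\sqrt{\log n}$.

Let $q_0$ be a smooth symmetric density supported on $[-1,1]$. Let $q=2q_0-q_0*q_0$ be its twicing kernel (Newey, Hsieh and Robins, 2004), and put $q_\lambda=\lambda^{-1}q(\cdot/\lambda)$. Extend functions by zero outside $[0,1]$. Then (R) also gives
$$\|q_\lambda'*Z_i\|_2=O_P(n'^{-1/2}\lambda^{-3/2}).\tag{17}$$

**Construction of the estimator.** Split the sample into three parts of size $n'$ and a main part containing the rest. Take $n'=\lfloor n/4\rfloor$ if $\alpha\le1/4$, and $n'=\lfloor n/\log n\rfloor$ otherwise.

Average the raw estimator from the first part over each of $\lceil n^{1/3}\rceil$ equal intervals. By (16), the result has uniform error $O_P(n^{-1/3}\log n)$. Let $\bar F$ be a member of $\mathcal F$, or of $\mathcal F_0$ for waiting times, that minimizes the supremum distance to it to within $1/n$. Put
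$$h=F-\bar F,\qquad\delta=n^{-8/25},\qquad\eta=n^{-1/5},\qquad\gamma=\delta^{\alpha/(1+\alpha)}.$$
With probability tending to one, $\|h\|_\infty\le\delta$. Interpolation with (1) then gives $\|h'\|_\infty\lesssim\gamma$.

Compute the weights $\bar w_i$ and the terms (2) at $\bar F$. For each term, restrict $\beta$ to $[3\eta,1-y-3\eta]$ and convolve it with $\eta^{-1}q_0(\cdot/\eta)$. By (4), the resulting function $\beta_\eta$ satisfies
$$\|\beta_\eta-\beta\|_1\lesssim\eta\log n,\qquad\|\beta_\eta^{(l)}\|_\infty\lesssim\eta^{-l}\quad(l=0,1,2).$$
For $\lambda\le\eta$ define
$$B(v,z)=\int\beta_\eta(t)\,(q_\lambda'*v)(t)\,z(t+y)\,dt.$$
Let $X^0$ be the raw estimator from the main part, and $X^1,X^2$ those from the two remaining parts. Our estimator is
$$\hat\theta=\theta(\bar F)+\sum_i\int\bar w_i(X_i^0-\bar F_i)-\sum_{\text{terms}}B(X_i^1-\bar F_i,\;X_{i+1}^2-\bar F_{i+1}).\tag{18}$$

**Upper bounds.** Replacing $\beta$ by $\beta_\eta$ changes (2) by $O(\delta\eta\log n)$.

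Put $u(t)=\beta_\eta(t)h_{i+1}(t+y)$. Since $\delta^{1/(1+\alpha)}\le\eta$, we have $\|u'\|_\infty\lesssim\delta/\eta+\gamma\lesssim\gamma$. The $\alpha$-Hölder seminorm of $u'$ is at most a constant times
$$\delta\eta^{-1-\alpha}+\eta^{-1}\delta^{1-\alpha}\gamma^\alpha+\gamma\eta^{-\alpha}+1\lesssim1.$$
Let $\mathcal S$ denote convolution with $\lambda^{-1}q_0(\cdot/\lambda)$. The support of $u$ stays $2\eta$ away from the endpoints, so
$$\int uh_i'-B(h_i,h_{i+1})=\int(u-\mathcal Su)(h_i'-\mathcal Sh_i')=O(\lambda^{1+\alpha}\lambda^\alpha).$$

The random error in a quadratic term of (18) is
$$B(Z_i^1,h_{i+1})+B(h_i,Z_{i+1}^2)+B(Z_i^1,Z_{i+1}^2).$$
The first summand equals $-\int(q_\lambda*u')Z_i^1$. By (16), it and the second are $O_P(\gamma n'^{-1/2})$. By (16) and (17), the third is $O_P(n'^{-1}\lambda^{-3/2})$. Lemma 2.1, applied at $\bar F$, now gives
$$\hat\theta-\theta(F)=\sum_i\int\bar w_iZ_i^0+O_P\big(\lambda^{1+2\alpha}+n'^{-1}\lambda^{-3/2}+\gamma n'^{-1/2}+n^{-0.51}\big),\tag{19}$$
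uniformly in $F$ and $G$. The sum on the right is $O_P(n^{-1/2})$.

The choice $\lambda=n^{-2/(5+4\alpha)}$ proves the upper bounds in theorems 2.1(b) and 2.2(a). For additive $\varphi$ there are no quadratic terms, which proves theorem 2.1(a).

For theorem 2.2(b), compute (18) at $n$ equally spaced points spanning $[x_0,x_1]$ and interpolate linearly. By (10), $H_j$ has a uniformly bounded density on this interval, so interpolation costs $O(1/n)$. Maximizing over the grid multiplies each use of (16) by $\sqrt{\log n}$. The norm in (17) does not depend on $x$. The uniform error is therefore
$$O_P\big(\lambda^{1+2\alpha}+\sqrt{\log n}\,(n^{-1}\lambda^{-3/2}+n^{-1/2})\big).$$
Take $\lambda=(\sqrt{\log n}/n)^{2/(5+4\alpha)}$.

**Efficiency.** Let $\alpha>1/4$ and $\lambda=n^{-2/(5+4\alpha)}$. The remainder in (19) is smaller than $n^{-1/2}$ by a power of $n$. By (4) and (16), so is the error from replacing $\bar w_i$ by $w_i$. The same holds for $\int w_ir_i^0$. It remains to study $\sum_i\int w_i\xi_i^0$.

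In this sum, a residual $I(N(C)\ge i)-F_i(C)$ has weight $\int_Dw_i/n_D$, where $D$ is its bin and $n_D$ is the bin count. The ratios $n_D/\{nG(D)\}$ tend to one uniformly in probability. The step function with values $\int_Dw_i/G(D)$ is the conditional expectation of $w_i/g$ given the bin, so it tends to $w_i/g$ in $L^2(G)$.

Thus the difference between our sum and $n^{-1}\sum IC$, taken over the main part, has conditional mean zero and conditional variance $o_P(1/n)$. The other $o(n)$ subjects contribute $o_P(n^{-1/2})$. This proves asymptotic linearity.

At an inner $F$, the paths $F+\epsilon h$ with $h_i\in C_c^\infty(0,1)$ stay in the class for small $|\epsilon|$. With $h_0=h_{k+1}=0$, their scores are
$$\sum_{i=0}^kI(N(C)=i)\,\frac{h_i-h_{i+1}}{p_i}(C).$$
These are dense among square integrable functions with conditional mean zero given $C$, so their closure contains $IC$. The inner product of $IC$ with such a score is $\sum\int w_ih_i$. By (3), this is the derivative of $\theta$ along the path. Also, $IC$ is orthogonal to the scores for $G$. Hence $IC$ is the efficient influence curve, and the estimator is regular and efficient (Bickel, Klaassen, Ritov and Wellner, 1993).

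For theorem 2.2(d), use the interpolated estimator. The terms that were smaller than $n^{-1/2}$ by a power of $n$ remain negligible uniformly on the grid. So only tightness of $x\mapsto\sqrt n\sum_i\int w_i^x\xi_i^0$ is needed.

The densities of $\mu_1$ and $\nu_1$ in (12) are at most $L/p(t)$. Thus $|\kappa^x-\kappa^{x'}|\lesssim\min(1,|x-x'|/d^2)$. The functions $K(t,t+x)$ and $K(t-x,t)$ are bounded and monotone in $x$, with logarithmic derivatives $O(1/d(t+x))$ and $O(1/d(t-x))$. Together with (1), this gives
$$\|w_i^x-w_i^{x'}\|_2^2\lesssim\|w_i^x-w_i^{x'}\|_1\lesssim|x-x'|^\alpha.$$
Tightness follows from (R) and Kolmogorov's criterion.

**Lower bounds at a point.** Let $\alpha\le1/4$. From here on, constants may also depend on a fixed inner point $F$ of the ball.

For theorem 2.1(b), use lemma 2.2 to choose $F$, $j$ and an interval $I=[t_0,t_0+\tau]\subset(0,1)$ on which $\kappa_j$ does not vanish. Put $y=0$. For theorem 2.2(a), take any inner $F$, put $y=x$, and choose $I$ so that $I$ and $I+x$ are disjoint subsets of $(0,1)$.

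Fix a nonzero $\psi\in C_c^\infty(0,1)$. Put $A=\epsilon\lambda^{1+\alpha}$, $J=\lfloor\tau/\lambda\rfloor$ and $t_l=t_0+l\lambda$. For independent uniform signs $\omega_l$, let
$$h_j(t)=A\sum_{l=0}^{J-1}\omega_l\psi\Big(\frac{t-t_l}\lambda\Big),\qquad h_{j+1}(t)=A\sum_{l=0}^{J-1}\omega_l\psi'\Big(\frac{t-y-t_l}\lambda\Big),\tag{20}$$
and let the other $h_i$ vanish. For small fixed $\epsilon$ and small $\lambda$, every $F+h$ lies in the ball.

Exactly one term of $Q_F(h)$ survives:
$$Q_F(h)=-A^2\sum_l\int_0^1\beta(t_l+\lambda s)\psi'(s)^2\,ds.$$
Here $\beta$ is $\kappa_j$ or $K(\cdot,\cdot+x)$. It has constant sign and is bounded away from zero on $I$. Hence
$$|Q_F(h)|\asymp\Delta:=A^2/\lambda=\epsilon^2\lambda^{1+2\alpha}.$$
The linear term in (3) is $O_P(A\lambda^{1/2})=o_P(\Delta)$, and the remainder is $o(\Delta)$. So $|\theta(F+h)-\theta(F)|\gtrsim\Delta$ with prior probability tending to one.

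The likelihood ratio of one observation with respect to $P_{F,G}$ has the form $1+\sum_l\omega_l\sigma_l$. The $\sigma_l$ have disjoint supports and mean zero, and $E\sigma_l^2\lesssim A^2\lambda$. Let $\Lambda$ be the likelihood ratio of the mixture for $n$ observations. With $\omega^*$ an independent copy of $\omega$,
$$E\Lambda^2=E\Big(1+\sum_l\omega_l\omega_l^*E\sigma_l^2\Big)^n\le\prod_l\cosh(nE\sigma_l^2)\le\exp\{O(\epsilon^4n^2\lambda^{5+4\alpha})\}.\tag{21}$$
Take $\lambda=n^{-2/(5+4\alpha)}$ and $\epsilon$ small. The mixture is then within $1/4$ of $P_{F,G}^n$ in total variation, and $\Delta=\epsilon^2n^{-\rho}$. The two error probabilities of any test sum to at least $3/4$. This proves (14).

**Lower bound in supremum norm.** Take $\lambda=(\sqrt{\log n}/n)^{2/(5+4\alpha)}$. Choose $\tau\le x_1-x_0$ and $t_0$ so that $I$ and $[t_0+x_0,t_0+x_0+2\tau]$ are disjoint subsets of $(0,1)$. For $s=1,\dots,J$ put $y_s=x_0+s\lambda$. Let $P_s$ be the mixture generated by (20) with $y=y_s$.

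Under this prior, $H_j(y_s)$ differs from its value at $F$ by order $\Delta$. At $y_{s'}$ with $s'\ne s$, the quadratic term is $A^2$ times a sum of products $\omega_l\omega_{l+s'-s}$ with bounded coefficients. These products are independent signs, since the pairs of indices form disjoint paths. By Hoeffding's inequality and a union bound, all these quadratic terms, and all the linear terms, are simultaneously $o_P(\Delta)$.

Given an estimator $\hat H$, let $\hat s$ maximize the distance between $\hat H(y_s)$ and the value of $H_j(y_s)$ at $F$. If the uniform error is below a small multiple of $\Delta$, then $\hat s=s$, apart from an event of vanishing prior probability.

For small $\epsilon$, however, the right side of (21) is at most $J^{1/2}$. Cauchy–Schwarz then gives
$$\frac1J\sum_sP_s(\hat s=s)\le\frac{J^{1/4}}J\sum_sP_{F,G}^n(\hat s=s)^{1/2}\le J^{-1/4}\to0.$$
This completes theorem 2.2(b).

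**Sequential designs.** Keep these intervals, but return to $\lambda=n^{-2/(5+4\alpha)}$. Keep $h_j$ as in (20), and give $h_{j+1}$ its own signs:
$$h_{j+1}(t)=A\sum_{l=0}^{2J-1}\omega_l'\,\psi'\Big(\frac{t-x_0-t_l}\lambda\Big).$$
Under the prior $\Pi_0$, all signs are independent and uniform. For $1\le s\le J$, let
$$\frac{d\Pi_s}{d\Pi_0}=\prod_{l<J}\big(1+\tfrac12\omega_l\omega_{l+s}'\big).$$
The quadratic term for $H_j(y_s)$ is $-A^2\sum_lc_l\omega_l\omega_{l+s}'$, with $c_l\asymp1$. By (3) and Chebyshev's inequality, the change in $H_j(y_s)$ is $o_P(\Delta)$ under $\Pi_0$. Under $\Pi_s$ it is $-\frac12A^2\sum_lc_l+o_P(\Delta)$.

Fix a design, and let $P_s$ now denote the law of the data under $\Pi_s$. It suffices to find $s\ge1$ with $P_s$ close to $P_0$.

The design contributes a factor to the likelihood that is free of the signs. Each response contributes a factor proportional to $1+\omega\sigma$, where $\omega$ is a single one of the signs and $|\sigma|\lesssim A$. Under $\Pi_0$ the signs therefore remain independent given the data. Let $\pi_l,\pi_l'$ be their posterior means. Then
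$$\frac{dP_s}{dP_0}=\prod_l\big(1+\tfrac12\pi_l\pi_{l+s}'\big),\qquad E_0\,\pi_l\pi_{l+s}'=E_0\,\omega_l\omega_{l+s}'=0.$$
Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$,
$$\sum_{s=1}^J\mathrm{KL}(P_0\|P_s)\le\tfrac14E_0\big(\|\pi\|^2\|\pi'\|^2\big).\tag{22}$$

Let $Y_i$ be the vector of all posterior means after $i$ observations. Under $P_0$ it is a martingale starting at zero. An observation changes at most one coordinate, from $\pi$ to $(\pi+\sigma)/(1+\pi\sigma)$. Thus its increments have norm $O(A)$. It follows that $E_0\|Y_i\|^2\lesssim iA^2$ and
$$E_0\|Y_{i+1}\|^4-E_0\|Y_i\|^4\lesssim A^2E_0\|Y_i\|^2+A^4.$$
So $E_0\|Y_n\|^4\lesssim n^2A^4$, whatever the design. By (22), some $s$ satisfies
$$\mathrm{KL}(P_0\|P_s)\lesssim n^2A^4/J\lesssim\epsilon^4.$$
For small $\epsilon$, Pinsker's inequality bounds the total variation distance by $1/4$. This proves theorem 2.2(c), with $x=y_s$. $\square$

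**Proof of corollary 2.1.** Choose $\rho<\rho'<1/2$. Let $\mathcal E_m$ be the set of $F$ such that
$$P_{F,G}(|\hat\theta_n-\theta(F)|>n^{-\rho'})\le1/5\quad\text{for all }n\ge m.$$
The parameter is continuous in $F$, and $P_{F,G}^n$ is continuous in total variation. So $\mathcal E_m$ is closed. By the lower bounds it contains no ball. Every $F$ at which the error is $O_P(n^{-1/2})$ belongs to some $\mathcal E_m$. $\square$

## 3 A Markov counting process with a right-censored final event.

We now observe $n$ copies of $(T_k\wedge C,N(T_k\wedge C))$. A final event before time zero is recorded as $(0,k)$. The following theorem identifies what is gained from the death times.

**Theorem 3.1** *Let $\alpha\le1/4$. Suppose that $C\in(0,1]$ is independent of $N$, has density $c\le g\le L$ on $(0,1)$, and satisfies $P(C=1)\ge c$.*

*(a) Let $\varphi\in C^\infty([0,1]^k)$. If $\varphi$ splits at every $j\le k-2$, then $\theta_\varphi$ is estimable at rate $n^{-1/2}$ on $\mathcal F$. Otherwise its minimax rate on every ball of $\mathcal F$ is $n^{-\rho}$.*

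*(b) Let $0<x<1$. Then $H_{k-1}(x)$ is estimable at rate $n^{-1/2}$ on $\mathcal F_0$. For $j\le k-2$, the minimax rate of $H_j(x)$ on every ball of $\mathcal F_0$ is $n^{-\rho}$.*

The atom of $C$ at $1$ represents a terminal sacrifice. The splitting condition in (a) says that
$$\varphi=\sum_{j\le k-2}\varphi_j(t_j)+\varphi_*(t_{k-1},t_k).$$
For $k=2$ it is no restriction. In a Markov survival-sacrifice experiment satisfying these assumptions, the distribution of time from onset to death is therefore $\sqrt n$-estimable at each point, although no onset time is observed.

### 3.1 The estimators.

We modify the raw estimator. Let $S=1-F_k$, and split a subsample of size $n'\asymp n$ into halves. From the first half compute the Kaplan–Meier estimator $\hat S$.

Bitouzé, Laurent and Massart (1999) proved that, for sample size $m$ and an absolute constant $c_0$,
$$P\big(\sqrt m\,\|(1-G)(\hat S-S)\|_\infty>z\big)\le2.5\exp(-2z^2+c_0z).$$
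Thus $\hat S-S=O_P(n^{-1/2})$ uniformly on $[0,1)$. Supremum norms in this section refer to that interval.

Among subjects censored at $t$, the probability that $N(t)<i$ is $R_i(t)=\{1-F_i(t)\}/S(t)$. This is the regression used by van der Laan and Jewell (2003). On each bin, let $\hat R_i$ be the corresponding proportion among second-half subjects censored there before time $1$. Put $\hat R_i=0$ on empty bins. Define
$$X_i=1-\hat S\hat R_i\quad(i<k),\qquad X_k=1-\hat S.$$

Use (18) with two changes. First, let $\bar X$ be the local average of $X$ used for the pilot in section 2.3. Choose $\bar F$ in the class to minimize, to within $1$,
$$\frac{n^{1/3}}{\log n}\|\bar F-\bar X\|_\infty+\sqrt n\,\|\bar F_k-X_k\|_\infty.\tag{23}$$
Second, omit the quadratic terms (2) with $i=k-1$.

### 3.2 Proof of theorem 3.1.

**Verification of (R).** Condition on the first half, and on the follow-up times and death indicators of the second half. Then $\xi_k=0$, and
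$$\xi_i=-\hat S\{\hat R_i-E(\hat R_i\mid\cdot)\},\qquad i<k.$$

Call a bin good if $S\ge n^{-1/3}$ at its left endpoint. For large $n$, $S$ varies by a factor of at most two on a good bin. With probability tending to one, every good bin contains $\gtrsim n^{2/5}S$ censored subjects. Since $S$ is decreasing and $S\ge p_{k-1}\ge c\,d$, we have $S(t)\gtrsim1-t$. So the other bins have total length $O(n^{-1/3})$.

On good bins we use $S(t)|R_i(s)-R_i(t)|\le2L|s-t|$. On the others, $|r_i|\le\hat S+S$. Therefore
$$\|r_i\|_2\lesssim\|\hat S-S\|_\infty+n^{-3/5}+n^{-1/2}=O_P(n^{-1/2}).$$

With probability tending to one, $\hat S^2$ divided by the bin count is $O(n^{-2/5})$ on every nonempty bin. For good bins this follows from the count. For the others it follows from $\hat S\lesssim n^{-1/3}$. The bins have length about $n^{-3/5}$, so Hoeffding's lemma gives the variance factor $O(\|u\|_2^2/n)$ for $\int u\xi_i$. This proves (R).

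**Upper bounds.** At the true $F$, the criterion (23) is $O_P(1)$. So the pilot has the accuracy required in section 2.3, and also $\|h_k\|_\infty=O_P(n^{-1/2})$. Each omitted term is at most a constant times
$$\|h_{k-1}'\|_\infty\|h_k\|_\infty=O_P(n^{-1/2}).$$
The derivation of (19) applies to the remaining terms and gives the rate $n^{-\rho}$.

No quadratic terms remain for $H_{k-1}(x)$. By lemma 2.2, none remain when $\varphi$ splits at every $j\le k-2$. In these cases the error is $O_P(n^{-1/2})$.

**Lower bounds.** In all other cases, the perturbation (20) can be made with $j\le k-2$. It leaves $F_k$ unchanged, so an observed death has likelihood ratio one. The same is true of an observation censored at time $1$. An observation censored at $t<1$ in state $i<k$ has density $p_i(t)g(t)$, as in the first data structure. Hence (21) holds unchanged, as does the separation of the parameter values. This proves (14) with $r_n=n^{-\rho}$. $\square$
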